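# Static Checksums for Fault-Tolerant Parallel QR Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QR decomposition on a large machine has to survive node failures. Nguyen, Weissburg and Jeong protect the Gram–Schmidt factorization of a square nonsingular matrix on a $p\times p$ grid against $f\le p/2$ failures. Their coding and recovery overheads are each an $O(f/p)$ fraction of the running time. We improve both bounds when each node holds a $b\times b$ block with $b\ge p^2$. For any $f$ failures, both overheads become $O(1/p)$, and the checksums shrink from a fraction $\Theta(f/p)$ of the matrix to $O(f/p^2)$. These orders match lower bounds on bandwidth and storage for schemes that encode before factorizing. For $f$ failures in every grid row and column, both overheads become $O(\sqrt f/p)$. The bounds include the cost of our larger number of messages. Our checksums take no part in the factorization and are brought up to date when a failure occurs. The scheme is deterministic, needs no post-orthogonalization, and also covers Householder QR of tall or rank-deficient matrices. These results assume exact arithmetic. With one more block per node, a variant has the same time bounds for deterministic floating-point implementations and reproduces their output bit for bit.

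## 1. Introduction

A long computation on many nodes is likely to lose some of them. Algorithm-based fault tolerance [3] and coded computing append checksums to the input and carry them through the computation, so that lost data can be decoded. Time and memory are spent on these checksums whether or not anything fails.

For QR decomposition, the schemes of [4, 5] protect $R$ with checksums and checkpoint $Q$. Nguyen, Weissburg and Jeong [1], extending [2], protect both factors of Gram–Schmidt with a random code. Their output is a QR decomposition of $G_0A$ for a sparse invertible matrix $G_0$, which suffices for solving a square nonsingular system. On a $p_r\times p_c$ grid of $P$ nodes, their main theorem [1, §6] bounds the overheads by
$$T_{coding}=O\Big(\frac f{p_r}+\frac f{p_c}\Big)T_{QR},\qquad T_{recov}=O\Big(\frac f{p_c}\Big)T_{QR}.\tag{1}$$
We know of no later improvement of (1).

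In all these schemes, each grid row or column has its own code, and the checksums are updated in every iteration. We use one code for the whole grid and leave its checksums out of the updates. For blocks of order $b\ge P$, this gives the following results.

- **Smaller overhead.** Any $F\le P/2$ simultaneous failures can be tolerated with $T_{coding}=O(1/p_c)\,T_{QR}$, independently of $F$. Recovering $h$ nodes costs $O(1/p_c+h/P)\,T_{QR}$. Without failures, the relative increase in arithmetic is $O(F/n)$, where $n$ is the number of columns. A parameter trades coding time for recovery time (Theorem 6.1).
- **Optimality.** Among schemes that encode first, the checksum storage is optimal up to a constant factor. So is the coding bandwidth and, for $h\le p_r$, the recovery bandwidth (Theorem 6.3).
- **More inputs and algorithms.** The scheme factors $A$ itself. It covers tall matrices, Householder QR and, through the latter, singular matrices. These cases are left open in [1].
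- **Floating point.** The results above assume exact arithmetic, as in [1]. A variant that keeps one more block per node recovers floating-point data exactly (Theorem 6.4).

Three things are given up. On a square grid, $b\ge P$ means $n\ge P^{3/2}$. This holds in all the experiments of [1], but their proof needs only $n\ge P$. We also add $O(P)$ communication rounds where [1] adds $O(f\log p_r)$, so we do not improve their separate latency bound. Finally, a single recovery can use more arithmetic than theirs, because it does work that [1] does in advance. The last two costs are included in all our bounds.

## 2. System Model and Problem Formulation

**Notations:** Subscripts on matrices denote $b\times b$ blocks, and superscripts denote stages. Logarithms are to base 2. All constants hidden in $O(\cdot)$ are absolute.

**Computation of interest:** We compute a QR decomposition of a real $m\times n$ matrix $A$ with $m\ge n$.

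**Distributed computing model:** The $P=p_rp_c$ nodes $\Pi(i,j)$ form a grid with $2\le p_c\le p_r$. We also number them $1,\dots,P$. We have $m=p_rb$ and $n=p_cb$, and $\Pi(i,j)$ starts with the block $A_{ij}$. Throughout, **we assume $b\ge P$**. The computation proceeds in synchronous steps. Arithmetic is exact, except in Section 6.4.

**Failure model:** A node may fail in any step after the initial encoding. It loses its memory and is replaced by a blank node. All nodes learn of the failure at the end of that step. A *fault* is the set of nodes that fail from one failure until the ensuing recovery is complete. There may be any finite number of failures, provided that each fault has at most $F$ nodes, where $1\le F\le P/2$.

**Checksums:** All checksums are stored on the $P$ working nodes. This is the *in-node* setting of [1].

### 2.1 Problem Statement

We want to return the output of the unprotected algorithm with as little extra time and storage as possible.

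On a $p\times p$ grid with $f\le p/2$, the stated goal of [1] is to tolerate any $f$ failures. This is our case $F=f$. Their scheme in fact tolerates $f$ failures in every grid row and column. Such a pattern has at most $fp$ nodes, so it is covered by $F=fp$. Table 1 compares the results in both cases.

| Failures | Scheme | Checksums | Failure-free extra flops | $T_{coding}$ | $T_{recov}$ |
|---|---|---|---|---|---|
| either case | [1] | $\Theta(f/p)$ | $O(f/p)$ | $O(f/p)$ | $O(f/p)$ |
| any $f$ | this work | $O(f/p^2)$ | $O(f/n)$ | $O(1/p)$ | $O(1/p)$ |
| $f$ per row and column | this work | $O(f/p)$ | $O(f^{3/2}p/n)$ | $O(\sqrt f/p)$ | $O(\sqrt f/p)$ |

*Table 1. Square grid with $n\ge p^3$. Checksum storage is relative to the size of $A$. Costs are relative to those of the unprotected algorithm.*

## 3. Preliminaries and Related Work

### 3.1 Panel algorithms

We use only the following properties of the factorization. The constants $\alpha,\beta,\gamma$ are the costs of a round, a word and a flop (Section 6.1).

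**Definition 3.1.** A *panel algorithm* starts from the working matrix $M^0=A$ and runs $p_c$ stages. Stage $t$ has two phases.

1. The *read phase* depends only on $M^{t-1}$ and does not change it. It determines blocks $Y^t_1,\dots,Y^t_{p_r}$ and $W^t_1,\dots,W^t_{p_c}$. At its end, $\Pi(i,j)$ knows $Y^t_i$ and $W^t_j$.
2. The *update* is the single local step $M^t_{ij}=M^{t-1}_{ij}-Y^t_iW^t_j$.

The output is contained in $M^{p_c}$ and the blocks $Y_i^t,W_j^t$. Each stage costs $\Theta(\sigma)$, where
$$\sigma=\alpha b\log p_r+\beta b^2+\gamma b^3 .$$

Thus $T_{QR}=\Theta(p_c\sigma)$.

**Lemma 3.2.** The parallel block modified Gram–Schmidt algorithm (PBMGS) used in [1] is a panel algorithm for $A$ of full column rank. Blocked Householder QR is a panel algorithm for every $A$.

Appendix A describes both algorithms and proves the lemma.

### 3.2 MDS codes

We use two classical facts. A square Vandermonde matrix with distinct nodes is invertible. If the field elements $a_k,a'_l$ are all distinct, then every square submatrix of the Cauchy matrix $\big(1/(a_k-a'_l)\big)_{k,l}$ is invertible. Hence an $F\times(P-F)$ Cauchy matrix exists over every field with at least $P$ elements, and it generates the parities of a maximum-distance separable (MDS) code.

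### 3.3 Related work

The closest works are [1] and the multiple-failure scheme of Bouteiller et al. [5]. The latter updates $\Theta(f)$ checksum block columns for every $p_c$ block columns of data. Encoding finished panels separately from the active matrix is an idea of Du et al. [4], and we reuse it. Diskless checkpointing [6] encodes the state from time to time and rolls all nodes back after a failure. Coti [7] replicates intermediate results of communication-avoiding QR. Recovery there uses the failed node's part of the input.

For matrix multiplication, Birnbaum and Schwartz [8] reduce the number of extra processors from $\Theta(f\sqrt P)$ to $f$. We take from them the idea of sharing lost work among all nodes. Spiizer [9] recently applied checksums with product weights to Strassen's algorithm. Our weights are those of polynomial codes [10], and our placement of parities is that of RAID [11]. What we add is a way to decode a partly factored matrix from out-of-date checksums on the whole grid, and the resulting overhead bounds.

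### 3.4 Overview of the Proposed Scheme

The blocks $Y^t_i$ and $W^t_j$ never change once computed, so each is encoded once (Section 4). The working matrix does change, but the change is a sum of products of these blocks. We choose its checksums so that advancing one checksum by one stage takes one block product (Section 5). When $h$ nodes fail, we advance just $h$ checksums, dividing the products among all nodes, and then decode. No completed stage is repeated.

## 4. Checksum Generation for Factor Protection

The following code protects data that do not change.

**Construction 1 (Rotating parity).** Suppose each node holds at most $w$ words. For $v=1,\dots,P$, let $Z_v=\{v+1,\dots,v+F\}$, with node numbers taken modulo $P$. Each node lies outside exactly $P-F$ of these sets.

Each node pads its words with zeros and cuts them into $P-F$ packets of $\lceil w/(P-F)\rceil$ words. It sends one packet to each node $v$ for which it lies outside $Z_v$. Node $v$ multiplies these $P-F$ packets by an $F\times(P-F)$ Cauchy matrix. It stores one of the resulting parity packets on each node of $Z_v$.

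We then say that the words are *protected*.

**Lemma 4.1.** Construction 1 stores at most $Fw/(P-F)+F$ parity words per node. If at most $F$ nodes fail, their data and parity words can be restored.

The proof is in Appendix B.1.

To protect the factors cheaply, we divide them evenly among the nodes. Number the positions in a block $1,\dots,b^2$. Cut $Y^t_i$ into $p_c$ intervals of consecutive positions, and cut $W^t_j$ into $p_r$ such intervals, in each case with lengths differing by at most one. Node $\Pi(i,j)$ keeps the $j$-th interval of $Y_i^t$ and the $i$-th interval of $W^t_j$. We call these its *slices* of stage $t$. They have at most $2\lceil b^2/p_c\rceil$ words in total, and the node already knows them after the read phase.

## 5. Working-Matrix Protection

### 5.1 Static checksums

**Construction 2.** Let $\xi_i=2^i$ and $\eta_j=2^{p_r(j-1)}$. For an $m\times n$ matrix $M$, define the $b\times b$ checksums
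$$S_k(M)=\sum_{i,j}(\xi_i\eta_j)^kM_{ij},\qquad 0\le k<F.$$

We also write
$$\widehat Y^\ell_k=\sum_i\xi_i^kY_i^\ell,\qquad \widehat W^\ell_k=\sum_j\eta_j^kW_j^\ell .$$

**Lemma 5.1.** Let $s\le t$, and let $E$ be a set of $h\le F$ grid positions. For $0\le k<h$,
$$\sum_{(i,j)\in E}(\xi_i\eta_j)^kM^t_{ij}=S_k(M^s)-\sum_{\ell=s+1}^t\widehat Y^\ell_k\widehat W^\ell_k-\sum_{(i,j)\notin E}(\xi_i\eta_j)^kM^t_{ij}.\tag{2}$$
These $h$ equations determine the blocks $M^t_{ij}$ with $(i,j)\in E$.

*Proof.* By Definition 3.1,
$$S_k(M^{\ell-1})-S_k(M^\ell)=\sum_{i,j}\xi_i^k\eta_j^k\,Y^\ell_iW^\ell_j=\widehat Y^\ell_k\widehat W^\ell_k .$$
Summing over $\ell$ gives (2). The products $\xi_i\eta_j$ are the distinct numbers $2,2^2,\dots,2^P$. So the coefficients on the left of (2) form an invertible Vandermonde matrix. ∎

**Example.** Take a $2\times2$ grid and $F=1$. The only checksum is $S_0(A)=A_{11}+A_{12}+A_{21}+A_{22}$. If $\Pi(2,2)$ fails after stage 1, then
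$$M^1_{22}=S_0(A)-(Y^1_1+Y^1_2)(W^1_1+W^1_2)-M^1_{11}-M^1_{12}-M^1_{21}.$$

### 5.2 The coded factorization

*Share* $v$ of a block consists of the entries whose positions are congruent to $v$ modulo $P$. It has at most $c=\lceil b^2/P\rceil$ entries. To *spread* a block is to send a copy of share $v$ to node $v$, for every $v$. To *gather* a block is to collect its shares on one node. Linear combinations of spread blocks need no communication.

**Construction 3.** Fix an integer $\rho$ with $1\le\rho\le p_c$.

*Encoding of $M^s$.* Spread all blocks of $M^s$. Node $v$ computes share $v$ of $S_0(M^s),\dots,S_{F-1}(M^s)$. Protect these shares by Construction 1. Only when this is complete, delete the previous checksums and their parities. The run begins by encoding $M^0=A$.

*Stage $t$.*

1. Run the read phase.
2. Protect the slices of stage $t$ by Construction 1. When this is complete, the stage is *committed*.
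3. Perform the update. Discard $Y_i^t$ and $W_j^t$, except for the slices.
4. If $t<p_c$ and $\lceil p_c/\rho\rceil$ divides $t$, encode $M^t$.

*Delivery.* After the last stage, spread all slices. Gather $Y^t_i$ on $\Pi(i,t)$ and $W^t_j$ on $\Pi(t,j)$.

*Recovery from a fault $E$ of $h$ nodes.* Let $t$ be the last committed stage, or $0$ if there is none. Let $M^s$ be the last matrix whose encoding was completed. The survivors perform the update of stage $t$ if it is pending, and abandon any other unfinished operation. Then:

- **R1.** Restore all protected words and their parities.
- **R2.** Spread the surviving blocks of $M^t$ and the slices of stages $s+1,\dots,t$.
- **R3.** Compute $\sum_{\ell=s+1}^t\widehat Y^\ell_k\widehat W^\ell_k$, in spread form, for $0\le k<h$.
- **R4.** Solve (2) share by share, and gather each lost block on its replacement node.
- **R5.** Encode $M^t$. Continue with stage $t+1$, or with the delivery if $t=p_c$.

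If a further node fails during recovery, add it to $E$ and start the recovery again.

**Theorem 5.2.** In exact arithmetic and under the failure model of Section 2, Construction 3 returns the output of the unprotected panel algorithm. Between stages, each node holds its block of the working matrix, its slices, and at most $5Fb^2/(P-F)$ checksum and parity words.

The proof is in Appendix B.2.

**Remark 1.** For PBMGS, the slices are the only copy of the parts of $Q$ and $R$ computed so far. For Householder QR, the blocks $Y_i^t$ hold the reflectors, while the blocks $W_j^t$ would normally be discarded. Keeping them takes up to $n^2$ further words in total, the room that $R$ takes in PBMGS.

## 6. Overhead Analysis

### 6.1 Cost Model

We use the $\alpha$-$\beta$-$\gamma$ model of [1]. In a communication round, each node sends at most one message and receives at most one. The round costs $\alpha+\beta w$, where $w$ is the length of the longest message. A local step costs $\gamma$ times the largest number of flops done by a node. A broadcast or all-reduce of $w$ words among $q\ge2$ nodes costs $\Theta(\alpha\log q+\beta w)+O(\gamma w)$.

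$T_{coding}$ is the cost of all steps added to a failure-free run. $T_{recov}$ is the cost of one uninterrupted recovery, plus the cost of the abandoned work. A superscript $\beta$ or $\gamma$ selects the corresponding term.

### 6.2 Overhead of the scheme

Our main theorem is proved in Appendix B.3.

**Theorem 6.1.** Let $2\le p_c\le p_r$, $b\ge P$, $1\le F\le P/2$ and $1\le\rho\le p_c$. For every panel algorithm in exact arithmetic, Construction 3 can be run with $O(b^2)$ words per node so that, for a fault of $h\le F$ nodes,
$$T_{coding}=O\Big(\frac{\rho}{p_c}\Big)T_{QR},\qquad T_{recov}=O\Big(\frac1{p_c}+\frac h{\rho P}\Big)T_{QR}.$$
Moreover:

1. $T^\gamma_{coding}=O(\rho F/n)\,T^\gamma_{QR}$.
2. In one run, $r$ uninterrupted recoveries from faults of at most $h$ nodes cost $O(r/p_c+h/P)\,T_{QR}$ in total. If the faults occur between stages, their total arithmetic cost is $O(rF/n+h/P)\,T^\gamma_{QR}$.

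**Corollary 6.2.** Let $p_r=p_c=p$, $b\ge p^2$ and $1\le f\le p/2$.

1. Any $f$ failures can be tolerated with $T_{coding}$ and $T_{recov}$ both $O(1/p)\,T_{QR}$.
2. Any $fp$ failures, and hence $f$ in every row and column, can be tolerated with both overheads $O(\sqrt f/p)\,T_{QR}$.

*Proof.* For the first claim take $F=f$ and $\rho=1$. For the second take $F=fp$ and $\rho=\lceil\sqrt f\,\rceil$. ∎

In the second case one may also take $\rho=1$ or $\rho=f$. Each choice lowers one of the two bounds in (1) to $O(1/p)\,T_{QR}$ and keeps the other.

### 6.3 Lower bounds

A lower bound must exclude packing several real numbers into one word. Call a deterministic scheme *regular* if there is a nonempty open set of inputs on which, for each failure pattern, two conditions hold. The pattern of messages and the memory layout are fixed, and every word stored or sent is a continuous function of $A$. Linear encoding and decoding with a fixed generator matrix satisfy these conditions.

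**Theorem 6.3.** Suppose a regular scheme begins with an encoding phase, after which it can output a QR decomposition of $A$ despite the loss of any $F\ge1$ nodes.

1. After encoding, the nodes hold on average at least $b^2+Fb^2/(P-F)$ words.
2. The encoding costs at least $\beta b^2$.
3. If a node fails just after encoding, restoring its block on a replacement costs at least $\beta b^2$.

The proof is in Appendix B.4. Part 1 is a Singleton-type bound, like the in-node bound of [1, §4], applied to the whole grid.

Since $T^\beta_{QR}=\Theta(\beta p_cb^2)$, parts 2 and 3 rule out any bound $o(1/p_c)\,T_{QR}$ that holds for all $\alpha,\beta,\gamma$. In this sense, Theorem 6.1 with $\rho=1$ is optimal for coding, and it is optimal for recovery when $h\le p_r$.

### 6.4 Floating-point arithmetic

The system (2) can be very ill-conditioned when $h>1$, and we make no stability claim for it. In floating point we avoid it by combining a diskless checkpoint [6] with a parallel replay of the lost updates.

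Call an implementation of a panel algorithm *entrywise* if it is deterministic and its update has the following form. Each entry of $M^t_{ij}$ is obtained by a fixed sequence of $O(b)$ operations from its previous value, the corresponding row of $Y_i^t$ and the corresponding column of $W^t_j$. The sequence may depend on $t$ and on the position of the entry. Both algorithms of Appendix A have such implementations.

**Theorem 6.4.** Consider an entrywise implementation on a machine with words of $\omega\ge\log P$ bits. Count an operation in $GF(2^\omega)$ as $O(1)$ flops. For the parameters of Theorem 6.1, there is a protected version with the same time bounds whose output equals that of the unprotected run bit for bit. Its storage between stages exceeds the bound of Theorem 5.2 by at most one block per node.

The proof is in Appendix B.5. Every error bound for the unprotected implementation therefore remains valid, however many faults occur.

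## 7. Conclusion and Discussion

When $b\ge P$, the factor $f$ in the coding overhead (1) can be removed. For any $f\le p_r$ failures it can be removed from the recovery overhead at the same time, and the resulting bandwidth and checksum storage are optimal in the sense of Theorem 6.3.

Several questions remain. We do not know whether the trade-off in $\rho$ is necessary when $h$ is much larger than $p_r$, or whether the same bounds hold for $b<P$. Algorithms that apply Givens rotations directly to the trailing matrix are not covered. We have not tested the scheme experimentally.

## References

1. Q. M. Nguyen, I. Weissburg and H. Jeong, *Coded computing for fault-tolerant parallel QR decomposition*, arXiv:2311.11943, 2023.
2. Q. M. Nguyen, H. Jeong and P. Grover, *Coded QR decomposition*, IEEE ISIT, 2020.
3. K.-H. Huang and J. A. Abraham, *Algorithm-based fault tolerance for matrix operations*, IEEE Trans. Comput. C-33, 1984.
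4. P. Du, A. Bouteiller, G. Bosilca, T. Herault and J. Dongarra, *Algorithm-based fault tolerance for dense matrix factorizations*, PPoPP, 2012.
5. A. Bouteiller, T. Herault, G. Bosilca, P. Du and J. Dongarra, *Algorithm-based fault tolerance for dense matrix factorizations, multiple failures and accuracy*, ACM Trans. Parallel Comput. 1(2), 2015.
6. J. S. Plank, Y. Kim and J. Dongarra, *Fault-tolerant matrix operations for networks of workstations using diskless checkpointing*, J. Parallel Distrib. Comput. 43, 1997.
7. C. Coti, *Fault tolerant QR factorization for general matrices*, arXiv:1604.02504, 2016.
8. N. Birnbaum and O. Schwartz, *Fault tolerant resource efficient matrix multiplication*, SIAM Workshop on Combinatorial Scientific Computing, 2018.
9. Y. Spiizer, *Reducing the latency and communication of fault tolerant fast matrix multiplication algorithms*, arXiv:2612.46330.
10. Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, *Polynomial codes: an optimal design for high-dimensional coded matrix multiplication*, NIPS, 2017.
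11. D. A. Patterson, G. Gibson and R. H. Katz, *A case for redundant arrays of inexpensive disks (RAID)*, SIGMOD, 1988.
12. C. Bischof and C. Van Loan, *The WY representation for products of Householder matrices*, SIAM J. Sci. Stat. Comput. 8, 1987.

## Appendix A. The Two Algorithms and Their Cost

Let $Y^t$ be the $m\times b$ matrix with blocks $Y_i^t$, and let $W^t$ be the $b\times n$ matrix with blocks $W_j^t$. In stage $t$, grid column $t$ factors a scratch copy of block column $t$ of $M^{t-1}$, called the panel. As in the cost analysis of [1], broadcasts span whole grid rows and all-reduces span whole grid columns.

**PBMGS.** Gram–Schmidt writes the panel as $Y^tW^t_t$, where $Y^t$ has orthonormal columns and $W_t^t$ is upper triangular. The inner products are formed by all-reduces, so every node of grid column $t$ learns $W_t^t$. Each $Y_i^t$ is then broadcast along grid row $i$. For $j>t$, an all-reduce gives
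$$W^t_j=\sum_i(Y^t_i)^TM^{t-1}_{ij}.$$
For $j<t$, put $W_j^t=0$.

The update makes block column $t$ zero. Hence $M^{p_c}=0$ and $A=\sum_tY^tW^t=QR$, where $Y^t$ is block column $t$ of $Q$ and $W^t$ is block row $t$ of $R$.

**Householder QR** (in the form of [12]). The panel factorization produces $H_l=I-y_ly_l^T$ for $l=1,\dots,b$. Here $\|y_l\|^2=2$, except that $y_l=0$ when the column being reduced is zero on and below the diagonal. No assumption on the rank is needed.

Let $Y^t$ have columns $y_l$, and let $W^t$ have rows $y_l^TH_{l-1}\cdots H_1M^{t-1}$. Induction on $l$ gives
$$H_b\cdots H_1M^{t-1}=M^{t-1}-Y^tW^t,\qquad (I+L)W^t=(Y^t)^TM^{t-1},$$
where $L$ is the strictly lower triangular part of $(Y^t)^TY^t$.

Grid column $t$ learns $W^t_t$ while factoring the panel, and computes $L$ by one more all-reduce. It broadcasts $Y_i^t$ and $L$ along the rows. For $j>t$, an all-reduce and a triangular solve give $W_j^t$. For $j<t$ we have $W^t_j=0$, because $Y^t$ vanishes in the first $(t-1)b$ rows and block column $j$ vanishes in all other rows. At the end, $M^{p_c}$ is upper triangular and $Q$ is represented by the reflectors.

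**Cost.** In both algorithms, the panel takes $\Theta(b)$ all-reduces of $O(b)$ words and $\Theta(b^3)$ flops on the critical path. The rest of the stage consists of a broadcast of $\Theta(b^2)$ words, $O(1)$ all-reduces of $O(b^2)$ words, and $O(b^3)$ flops. A stage therefore costs $\Theta(\sigma)$. This proves Lemma 3.2. ∎

**Entrywise implementations.** Entries to the left of the panel are unchanged. From each entry to its right, one inner product is subtracted, evaluated in a fixed order. In PBMGS, the panel entries are set to zero. In Householder QR, the panel entries below the diagonal are set to zero. The other panel entries, including the diagonal, receive the successive rank-one updates of the panel factorization.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4.1

Each node lies in $F$ of the sets $Z_v$, so it stores $F\lceil w/(P-F)\rceil\le Fw/(P-F)+F$ parity words.

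Fix $v$. The $P-F$ data packets and $F$ parity packets associated with $v$ are stored on distinct nodes. If $e$ of these data packets are lost, then at most $F-e$ parity packets are lost, so at least $e$ survive. The survivors send their packets to node $v$, which may be a replacement. Node $v$ subtracts the known data from $e$ parity equations and solves an invertible $e\times e$ Cauchy system. It then recomputes the lost parities and returns all lost packets. ∎

### B.2 Proof of Theorem 5.2

Let $s$ and $t$ be as in the recovery procedure. Call $\Pi(i,j)$ *intact* if it holds:

- (a) $M^t_{ij}$, or else $M^{t-1}_{ij}$ together with $Y_i^t$ and $W_j^t$;
- (b) its slices of stages $1,\dots,t$ and its parity words for those stages;
- (c) its shares of the checksums $S_k(M^s)$ and its parity words for that encoding.

All nodes are intact after the initial encoding. A node that does not fail stays intact. Indeed, a read phase does not write to the working matrix. The index $t$ increases only when the new slices are protected, and $s$ changes only when the new checksums are protected. Steps R1–R4 do not alter a survivor's items (a)–(c).

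Now consider a fault $E$. By Lemma 4.1, step R1 restores (b) and (c) on $E$. The slices in grid row $i$ make up $Y_i^\ell$, and those in grid column $j$ make up $W_j^\ell$. So every term on the right of (2) is available, and Lemma 5.1 restores (a). This argument needs only that the nodes outside $E$ are intact and that $|E|\le F$. It therefore also applies to a restarted recovery.

After recovery all nodes are intact. The next read phase depends only on $M^t$. By induction, the run computes the same blocks as the unprotected algorithm.

For the storage bound, put $w_0=Fc$ and $w_1=2\lceil b^2/p_c\rceil$. A node holds at most $w_0$ checksum words, the parities for these, and the parities for at most $p_c$ stages of slices. By Lemma 4.1, the total is at most
$$\frac{Pw_0}{P-F}+F+p_c\Big(\frac{Fw_1}{P-F}+F\Big)\le\frac F{P-F}\big(3b^2+(p_c+3)P\big)\le\frac{5Fb^2}{P-F}.$$
The first inequality uses $Pc\le b^2+P$ and $p_cw_1\le2b^2+2p_c\le 2b^2+P$. The second uses $(p_c+3)P\le2P^2\le2b^2$. ∎

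### B.3 Proof of Theorem 6.1

Put
$$\kappa=\alpha P+\beta b^2+\gamma Fb^2 .$$
Since $F\le P\le b$,
$$\kappa\le\sigma=\Theta(T_{QR}/p_c).\tag{3}$$

#### B.3.1 Supplementary lemmas

**Lemma B.1.** If every node has at most $x$ words for every other node, all of them can be delivered at cost $O(\alpha p_r+\beta Px)$. In particular, each of the following costs $O(\alpha p_r+\beta b^2)$: spreading $O(1)$ blocks from every node, gathering $O(1)$ blocks on every node, and spreading all slices.

*Proof.* Take grid indices cyclically. For $d=1,\dots,p_c-1$, node $\Pi(i,j)$ sends to $\Pi(i,j+d)$ all its words addressed to grid column $j+d$. Each such message has at most $p_rx$ words. Then, for $d=1,\dots,p_r-1$, it sends to $\Pi(i+d,j)$ all the words it holds for that node. Each such message has at most $p_cx$ words. The total cost is at most $2\alpha p_r+2\beta Px$.

For spreading or gathering $O(1)$ blocks per node, $x=O(c)=O(b^2/P)$. A node has at most $2p_c$ slices, each an interval of at most $\lceil b^2/p_c\rceil$ positions. Since $b^2\ge p_cP$, such an interval meets a residue class modulo $P$ in $O(b^2/(p_cP))$ positions. So again $x=O(b^2/P)$. ∎

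**Lemma B.2.** For $w\ge P$, Construction 1 costs $O(\alpha p_r+\beta w+\gamma Fw)$. Restoring after a fault has the same cost, plus $O(\gamma F^3)$. The last term is paid only once per recovery, however many sets of words are restored.

*Proof.* Since $F\le P/2$, a packet has $x\le3w/P$ words. Both operations consist of two exchanges with at most one packet per pair of nodes, and $O(FPx)$ flops per node. This count includes forming the Cauchy matrix. Lemma B.1 bounds the exchanges. For restoring, node $v$ also inverts a matrix of order at most $F$, which depends only on $v$ and the fault. ∎

**Lemma B.3.** One encoding costs $O(\alpha p_r+\beta b^2+\gamma Fb^2)$, and
$$T_{coding}=O(\alpha P+\rho\beta b^2+\rho\gamma Fb^2).$$

*Proof.* An encoding spreads one block per node and uses $O(FPc)=O(Fb^2)$ flops per node. It then protects $w_0=Fc$ words per node, where $P\le w_0=O(b^2)$. Lemmas B.1 and B.2 give the first claim.

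A failure-free run has at most $\rho$ encodings, and $\rho p_r\le P$. Each stage protects $w_1=2\lceil b^2/p_c\rceil\ge P$ words per node. By Lemma B.2, the $p_c$ stages together add $O(\kappa)$. In the delivery each node gathers at most two blocks, so the delivery costs $O(\alpha p_r+\beta b^2)$. The read phases and updates are those of the unprotected algorithm. ∎

**Lemma B.4.** With $D=t-s$, steps R1–R5 cost $O\big(\kappa+\frac{hD}P\sigma\big)$.

*Proof.* Step R1 restores at most $p_c+1$ protected sets, with $O(b^2)$ words per node in total. Since $F^3\le Fb^2$, Lemma B.2 bounds its cost by $O(\kappa)$. Steps R2 and R5 cost $O(\kappa)$ by Lemmas B.1 and B.3.

In R4, each node forms its shares of the right sides of (2) with $O(hPc)$ flops. It inverts the Vandermonde matrix with $O(h^3)$ flops and applies the inverse with $O(h^2c)$ flops. Together with the gathering, this costs $O(\kappa)$.

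It remains to schedule R3, which is empty if $D=0$. There are $hD$ products $\widehat Y^\ell_k\widehat W^\ell_k$. For each of them, a node forms its shares of the two factors with $O(p_rc)$ flops. Since $p_r\le b$, this takes $O(hDb^3/P)$ flops per node in total.

Let
$$q=\max\{1,\lfloor P/(hD)\rfloor\}.$$
Then $q\le P\le b$. Split the summation index of each product into $q$ intervals of length at most $2b/q$. This writes the product as a sum of $q$ *tasks*, each requiring $O(b^3/q)$ flops. We run the tasks in $B=\lceil hDq/P\rceil$ batches, with at most one task per node in each batch.

If $hD\le P$, then $B=1$ and $q\ge P/(2hD)$. Otherwise $q=1$ and $B\le2hD/P$. In both cases the tasks of any one product lie in a single batch, and
$$B\le1+\frac{hD}P,\qquad \frac Bq\le\frac{2hD}P.\tag{4}$$

A batch begins by forming the shares of its factors, whose cost was counted above. Each node then gathers the two factors of its task, performs the task, and spreads the resulting $b\times b$ block. Finally, each node adds the shares it receives to its running sums, one for each $k$. The additions take $O(Pc)=O(b^3/q)$ flops. By Lemma B.1, the batches cost
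$$O\big(B(\alpha p_r+\beta b^2)+\gamma Bb^3/q\big).$$
By (4), this is $O\big(\kappa+\frac{hD}P\sigma\big)$. ∎

#### B.3.2 Proof of the main theorem

Lemma B.3 and (3) give $T_{coding}=O(\rho\sigma)=O(\rho/p_c)\,T_{QR}$. Since $T_{QR}^\gamma=\Theta(\gamma nb^2)$, the same lemma gives claim 1.

The work abandoned at a fault is at most one read phase with the protection of its slices, or one encoding, or the delivery. It costs $O(\sigma)$. Step 4 of each stage ensures that $D\le\lceil p_c/\rho\rceil\le2p_c/\rho$, because an interrupted step 4 is replaced by R5. Lemma B.4 and (3) now give
$$T_{recov}=O\Big(1+\frac{hp_c}{\rho P}\Big)\sigma=O\Big(\frac1{p_c}+\frac h{\rho P}\Big)T_{QR}.$$

Every completed recovery ends by encoding $M^t$. The intervals $(s,t]$ of different completed recoveries are therefore disjoint, and their values of $D$ sum to at most $p_c$. So steps R1–R5 of $r$ recoveries cost
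$$O\Big(r\kappa+\frac hP\,p_c\sigma\Big)$$
in total. Abandoned work adds $O(r\sigma)$, and adds nothing if the faults occur between stages. These estimates hold for all $\alpha,\beta,\gamma\ge0$, and hence for the $\gamma$ terms alone. This proves claim 2.

Finally, each operation above, and each batch of R3, handles $O(b^2)$ words per node. The coefficient tables have $O(FP)=O(b^2)$ entries. This proves the memory bound. ∎

### B.4 Proof of Theorem 6.3

By invariance of domain, there is no continuous injection from a nonempty open subset of $\mathbb R^a$ into $\mathbb R^{a'}$ when $a'<a$. The factors determine $A$. So after encoding, the memories of any $P-F$ nodes determine $A$.

*Part 1.* Let node $u$ hold $\mu_u$ words. For each set $E$ of $F$ nodes, the map from $A$ to the memories outside $E$ is continuous and injective on an open subset of $\mathbb R^{Pb^2}$. Hence $\sum_{u\notin E}\mu_u\ge Pb^2$. Averaging over $E$ shows that the mean of the $\mu_u$ is at least $Pb^2/(P-F)$.

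*Part 2.* Fix all input blocks except $A_{ij}$, and let $A_{ij}$ vary in a small open set. By induction on the steps, the memories of the other nodes are determined by the words sent by $\Pi(i,j)$. After encoding, those memories determine $A_{ij}$. The map from $A_{ij}$ to the words sent is therefore a continuous injection. So $\Pi(i,j)$ sends at least $b^2$ words. It sends at most one message per round, so the cost is at least $\beta b^2$.

*Part 3.* Let $A_{ij}$ vary as before. The replacement starts blank, so the words it receives determine $A_{ij}$. They depend continuously on $A_{ij}$, so there are at least $b^2$ of them. It receives at most one message per round, so the cost is at least $\beta b^2$. ∎

### B.5 Proof of Theorem 6.4

We modify Construction 3. Construction 1 is applied over $GF(2^\omega)$ to the bit patterns of the words, so it restores them exactly. To encode $M^s$, each node saves a copy of its block, and the copies are protected with $w=b^2$. The old copies and their parities are deleted only afterwards.

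By Lemma B.2, this encoding obeys the bound of Lemma B.3. Its parities take at most $Fb^2/(P-F)+F$ words per node, which is within the amount allotted to the checksums and their parities in Appendix B.2. This gives the storage claim.

Step R1 restores all slices and the saved blocks $M^s_{ij}$. If $D=0$, the lost blocks are now recovered. Otherwise, spread the slices and the saved blocks, and replace R2–R4 by the following replay.

Take $q$ as in Lemma B.4, and note that $qD\le P$. Cut each lost block into $qD$ pieces of at most $2b^2/(qD)$ entries, and arrange these in $q$ groups of $D$ pieces. Give each group a chain of $D$ nodes. For a group from block $(i,j)$, the $d$-th node of the chain gathers $Y_i^{s+d}$ and $W_j^{s+d}$. The first node also gathers $M^s_{ij}$.

The pieces pass down the chain one after another. The $d$-th node applies the update of stage $s+d$ to each entry. Each entry undergoes the same operations, on the same operands and in the same order, as in the unprotected run. It therefore ends with the same bits. The last node spreads the results, and the replacements gather their blocks once all chains have finished.

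A chain runs for $2D-1$ steps. Each step has one round of $O(b^2/(qD))$ words and $O(b^3/(qD))$ flops. We run $\lfloor P/D\rfloor$ disjoint chains at a time. Since $D\le p_r$, such a batch costs $O(\alpha p_r+\beta b^2+\gamma b^3/q)$, including the gathering and spreading.

There are $hq$ chains. If $hD\le P$, they fit in one batch and $q\ge P/(2hD)$. Otherwise $q=1$, and there are at most $1+2hD/P\le3hD/P$ batches. So (4) holds up to constant factors, and hence so does Lemma B.4.

The argument of Appendix B.2 now applies with the saved blocks in place of the checksum shares, because repeated read phases are deterministic. The time bounds follow as in Appendix B.3.2. ∎
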